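# Two Negatives Suffice: The Limits of Sparse Convex Surrogates for Top-K Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Top-K Pairwise Ranking (TKPR) surrogate of Wang et al. (2024) compares each relevant label with only $K+1$ others, and is claimed to be both convex and consistent. We show that it is inconsistent, and then ask what any convex loss with such sparse gradients can achieve. On the positive side, we construct a deterministic pairwise loss with **two** negatives per relevant label. For all $K$ and any number of labels, it correctly orders every label whose relevance exceeds a prescribed fraction $\varepsilon$ of the largest, with ties allowed. Its asymptotic TKPR regret can thus be made arbitrarily small. On the negative side, we prove two lower bounds that allow arbitrary label-dependent weights and margins. For $K\ge2$, one negative cannot achieve this, so two is the exact threshold. Moreover, no uniformly bounded pairwise loss with a fixed number of negatives has a vanishing regret bound independent of the number of labels. Finally, under the customary no-tie assumption, we give an exactly consistent convex loss with $O(K^3)$ negatives.

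## 1 Introduction

Multi-label ranking returns the $K$ highest-scored of $C$ labels. Wang et al. (2024) propose the TKPR measure for this task. Their surrogate charges each relevant label $i$ the loss

$$L_i^{\rm TKPR}(s)=\frac1K\sum_{k\le K+1}\ell(s_i-s_{[k]}),\tag{1}$$

where $s_{[k]}$ is the $k$-th largest score. For convex decreasing $\ell$, this loss is convex, and its gradient involves at most $K+1$ labels besides $i$. We call these labels *negatives*. Thm.3 and Cor.3 of that paper state that the loss is also Fisher consistent.

However, Sec.4.1 shows that **this claim is false**: on an open set of distributions, only constant scores minimize the surrogate risk. The same failure is familiar from the Crammer–Singer hinge loss. The usual remedies give something up, since they penalize all labels, sample the negatives at random, or abandon convexity. This leads to the following question:

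> **How many negatives does a deterministic convex loss need in order to recover the top-$K$ ranking?**

One might expect the answer to grow with $K$, or even with $C$. In Sec.4.2, we show that **two negatives suffice for any prescribed accuracy**. The labels are placed on a line in an arbitrary order. Each relevant label is then compared with its hardest negative on either side, where hardness is discounted by distance. With a suitable discount, the two maximizations compute a concave envelope of the scores, which lets us describe the minimizers exactly.

Sec.5 shows what cannot be improved. One negative is not enough, and the rate at which surrogate regret transfers to TKPR regret must deteriorate with $C$. Sec.6 obtains exact consistency when ties have bounded size.

Our contributions are as follows:

- **A two-negative surrogate.** Its worst-case asymptotic regret is arbitrarily small, whereas that of Eq.(1) is at least $1/2$.
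- **Lower bounds without symmetry.** Among pairwise losses, both the number two and the dependence on $C$ are necessary.
- **Exact consistency under bounded ties.** The number of negatives is polynomial in $K$ and the tie size, and independent of $C$.

## 2 Related Work

### 2.1 Losses with Few Negatives

The Crammer–Singer loss uses one negative. It is consistent only when some label has probability above $1/2$ (Zhang, 2004; Liu, 2007). Nowak-Vila et al. (2022) and Fei and Luo (2026) study its extension to margins given by a task metric. For the top-$k$ error, several convex hinge losses are inconsistent, and the known repairs are non-convex or dense (Lapin et al., 2016; Yang and Koyejo, 2020; Finocchiaro et al., 2022).

The closest work is that of Reddi et al. (2019). They prove calibration of ordered weighted losses under a condition on the tail of the label distribution. With few hard negatives, this condition excludes distributions spread over many labels. Our Thm.1 places no limit on the number of likely labels. Random negative sampling takes a different route, in which the expected loss is dense. Struminsky et al. (2018) also quantify the residual error of inconsistent surrogates.

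### 2.2 Local Scoring Rules

A strictly positive distribution can be identified by comparing each label with its neighbors in a fixed connected graph (Sohl-Dickstein et al., 2011; Dawid et al., 2012). This is our starting point. Such a loss is not calibrated on the whole simplex, because labels of probability zero can disconnect the graph. Our loss bridges these gaps without adding negatives. Its analysis borrows the concave-majorant transformation from optimal stopping (Dayanik and Karatzas, 2003).

Label trees (Wydmuch et al., 2018) also have sparse updates, but they score tree nodes. We keep the setting of Wang et al. (2024), with one score per label and prediction by sorting.

## 3 Preliminaries

### 3.1 Notations and Settings

Let $[C]=\{1,\dots,C\}$ with $C\ge\max\{2,K\}$, and let $y\in\{0,1\}^C$ be a label vector. Given a positive weighting term $\alpha(y)$ and per-label losses $L_i:\mathbb R^C\to[0,\infty)$, the surrogate is $\sum_i y_iL_i(s)/\alpha(y)$. For a fixed input $x$, put $\Delta_i=\mathbb E[y_i/\alpha(y)\mid x]$. The conditional surrogate risk is

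$$\mathcal R(s;\Delta)=\sum_i\Delta_iL_i(s).$$

An ordering $\sigma$ has conditional TKPR value $\frac1K\sum_{k\le K}\sum_{r\le k}\Delta_{\sigma(r)}$. Hence the TKPR regret is

$$\operatorname{reg}(s;\Delta)=\max_\sigma\frac1K\sum_{k\le K}\ \sum_{r\le k}\big(\Delta_{[r]}-\Delta_{\sigma(r)}\big),\tag{2}$$

where $\sigma$ ranges over the orderings that sort $s$ decreasingly. Each inner sum is nonnegative. Both quantities are homogeneous in $\Delta$, so we normalize $\Delta$ to be a probability vector. Every probability vector arises from single-label data.

**Definition 1 (Calibration and bias).** A sequence $s^{(n)}$ is *minimizing* for $\Delta$ if $\mathcal R(s^{(n)};\Delta)\to\inf_s\mathcal R(s;\Delta)$. The loss is *calibrated at* $\Delta$ if the regret tends to zero along every such sequence. Its *bias* is the supremum of $\limsup_n\operatorname{reg}(s^{(n)};\Delta)$ over all $\Delta$ and all minimizing sequences.

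Calibration at $\Delta(x)$ for almost every $x$ gives Fisher consistency, by passing to almost surely convergent subsequences and using bounded convergence. Positive bias refutes consistency on a one-point input space. Our lower bounds do not depend on tie-breaking, because vanishing perturbations of the scores can realize any order of tied labels.

### 3.2 Sparse and Pairwise Losses

**Definition 2.** A convex loss *has $m$ negatives* if each $L_i$ is a supremum of affine functions, each involving $s_i$ and at most $m$ other scores. It is *pairwise with $m$ negatives* if these affine functions have the form

$$c+\sum_{j\ne i}w_j(s_j-s_i),\qquad w_j\ge0,$$

with at most $m$ nonzero $w_j$.

Thus, wherever it exists, the gradient of $L_i$ has at most $m$ nonzero entries outside $i$. The negatives may depend on $s$, and the functions $L_1,\dots,L_C$ may be unrelated. For convex nonincreasing $\ell\ge0$, Eq.(1) equals $\frac1K\max_{|T|=K+1}\sum_{j\in T}\ell(s_i-s_j)$, so it is pairwise with $K+1$ negatives.

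## 4 From K+1 Negatives to Two

### 4.1 Inconsistency of the TKPR Surrogate

**Proposition 1.** *Consider the loss in Eq.(1).*

1. *Let $\ell$ be convex and strictly decreasing on $[-1,1]$, and let $0<\Delta_i<1/(K+1)$ for all $i$. Then the minimizers of $\mathcal R(\cdot\,;\Delta)$ over $[0,1]^C$ are exactly the constant vectors.*
2. *Let $\ell\ge0$ be convex and nonincreasing on $\mathbb R$, and let $C\ge2K+1$. Then the bias is at least $1/2$.*

The proof is in Appendix A. Nonuniform $\Delta$ as in part 1 exist whenever $C\ge K+2$, for example $K=1$ and $\Delta=(0.4,0.35,0.25)$.

**Remark 1.** Part 1 applies to the square, exponential and logit losses, and so contradicts Cor.3 of Wang et al. (2024). Their proof sets partial derivatives to zero at tied scores. The risk need not be differentiable when a tie extends across position $K+1$.

### 4.2 A Surrogate with Two Negatives

Fix $\varepsilon\in(0,1)$ and let $\rho=\sqrt\varepsilon/2$. For a distance $d\ge1$, define the truncated exponential loss

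$$\ell_d(t)=\frac{\max\{\rho^de^{-t}-\rho^{2d},\,0\}}{1-\rho^{2d}}.$$

The proposed surrogate is

$$\boxed{\,L_i(s)=\max_{j<i}\ell_{i-j}(s_i-s_j)+\max_{j>i}\ell_{j-i}(s_i-s_j)\,}\tag{3}$$

where an empty maximum is zero. This loss is convex and pairwise with two negatives, and it does not depend on $K$.

**Theorem 1.** *For every $C$ and $\Delta$, every minimizing sequence of the loss in Eq.(3) satisfies*

$$\liminf_n\big(s_i^{(n)}-s_j^{(n)}\big)>0\quad\text{whenever}\quad\Delta_i>\max\{\Delta_j,\ \varepsilon\Delta_{[1]}\}.$$

*Consequently, for every $K$, the loss is calibrated at each $\Delta$ with $\Delta_{[K]}>\varepsilon\Delta_{[1]}$, and its bias is at most $\varepsilon(K-1)/2$.*

*Proof Sketch.* After a change of variables, the terms in Eq.(3) become slopes of chords. Raising all scores to their concave envelope increases no loss. On the envelope, the loss is a nearest-neighbor scoring rule subject to convex constraints. The optimality conditions give $e^{2s_i}\propto\Delta_i+\lambda_i$, where the multiplier $\lambda_i$ vanishes unless label $i$ is far below the top. See Appendix B.

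**Remark 2.** Thm.1 needs no gap between the entries of $\Delta$, and it allows both ties and zeros. Since it concerns the ranking itself, the calibration statement also applies to precision@K, recall@K and NDCG@K with their respective weighting terms.

## 5 Lower Bounds for Pairwise Surrogates

We now ask whether Eq.(3) can be improved. Both bounds below rest on one observation: at any score vector, the subgradients of a pairwise loss are the transition rates of a Markov chain on the labels. That score vector minimizes the risk for every stationary distribution of the chain (Appendix C.1).

### 5.1 One Negative Is Not Enough

**Theorem 2.** *Let $K\ge2$ and $C\ge5$. Every pairwise loss with one negative has bias greater than $1/(50K)$.*

*Proof Sketch.* Small bias at tied scores forces the chain to be a single cycle with nearly equal rates. We then raise one label until another label can bypass its own successor to reach it. The bypassed label loses a constant amount of stationary probability but remains tied for second place. See Appendix C.2.

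Combining Thm.1 and Thm.2 gives the exact threshold.

**Corollary 1.** *For $K\ge2$ and $C\ge5$, the infimum of the bias over pairwise losses with $m$ negatives is zero if and only if $m\ge2$.*

### 5.2 Regret Transfer Must Depend on C

Eq.(3) gives tiny weights to distant pairs. A small surrogate regret is therefore less informative when $C$ is large. The next theorem shows that some such deterioration is unavoidable.

**Theorem 3.** *For all $K,m\ge1$ and $M,\eta>0$, there is $C_0$ with the following property. Let $C\ge C_0$, and let $L$ be pairwise with $m$ negatives and $L_i(0)\le M$ for all $i$. Then some $\Delta$ and $s$ satisfy*

$$\mathcal R(s;\Delta)-\inf_{s'}\mathcal R(s';\Delta)<\eta,\qquad\operatorname{reg}(s;\Delta)\ge\frac1K\sum_{k\le K}\min\Big\{1,\frac k{2m}\Big\}.$$

The proof, in Appendix C.3, uses Ramsey's theorem.

**Remark 3.** For the TKPR budget $m=K+1$, the right-hand side is $1/4$. The generalization analysis of Wang et al. (2024) uses a loss bounded independently of $C$. Under that normalization, no choice of $\ell$, weights or margins turns small surrogate regret into TKPR regret below $1/4$ uniformly in $C$.

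## 6 Exact Consistency under Bounded Ties

Thm.1 allows arbitrary ties but restricts $\Delta_{[K]}/\Delta_{[1]}$. We can instead allow arbitrary ratios and restrict the ties. The case $\tau=1$ below covers the no-tie assumption of Wang et al. (2023).

Let $w_k=\max\{K+1-k,0\}$, $W_n=\sum_{k\le n}w_k$, $W=W_K$ and $R=\tau W+1$. Partition $[C]$ into blocks $B_1,\dots,B_N$ with sizes in $[R,2R-1]$, using a single block if $C<R$. Write $u(S)=\sum_{j\in S}u_j$, and put $B_{N+1}=\emptyset$. Define

$$u_j=s_j-\frac{s(B_{b+1})}{|B_b|}\qquad(j\in B_b).$$

The sum of the $u_j$ telescopes to $u([C])=s(B_1)$, so it involves only one block of scores. Set

$$v=\max\Big\{0,\ s(B_1)-W,\ \max_j(-u_j),\ \max_{|S|\le K}\big(u(S)-W_{|S|}\big)\Big\},$$

$$L_i(s)=K-u_i+(C+1)v.\tag{4}$$

**Theorem 4.** *The loss in Eq.(4) is nonnegative, convex and piecewise linear, with at most $(K+1)(\tau K(K+1)+2)$ negatives. It is calibrated at every $\Delta$ in which no positive value occurs more than $\tau$ times.*

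*Proof Sketch.* As in the embedding approach of Finocchiaro et al. (2019), the vectors $u$ with $v=0$ form a polytope on which linear optimization finds the top-$K$ ranking. The blocks keep $s$ within $1/\tau$ of $u$. See Appendix D.

**Table 1.** Comparison of sparse convex surrogates for $K\ge2$ and $C\ge2K+1$. Negatives are counted per relevant label.

| Loss | Negatives | Pairwise | Guarantee |
|---|---|---|---|
| Eq.(1) | $K+1$ | yes | bias $\ge1/2$ |
| Any | $1$ | yes | bias $>1/(50K)$ |
| Eq.(3) | $2$ | yes | bias $\le\varepsilon(K-1)/2$ |
| Eq.(4) | $O(\tau K^3)$ | no | calibrated under ties of size $\le\tau$ |

## 7 Conclusion, Limitation, and Future Work

The TKPR surrogate is inconsistent, but its goal can be met to any accuracy with two negatives per relevant label, and no pairwise loss meets it with one. Under bounded ties, exact consistency is possible with a number of negatives independent of $C$.

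These results concern population risks, and we report no experiments. Sparsity refers to the gradient: as in Eq.(1), finding the negatives still requires a scan of the scores. The lower bounds cover pairwise losses only, and the constant $C_0$ in Thm.3 is very large.

We do not settle whether, for $K\ge2$, a number of negatives independent of $C$ can give bias exactly zero. Thm.1 and Thm.4 each remove one of the two restrictions, on ties and on ratios, but neither removes both.

## Appendix A Inconsistency of the TKPR Surrogate (Proof of Prop.1)

Let $\bar s$ be the mean of the $K+1$ largest scores. Then $\bar s=\max_{w\in P}\langle w,s\rangle$, where

$$P=\Big\{w:\ 0\le w_i\le\tfrac1{K+1},\ \textstyle\sum_iw_i=1\Big\}.$$

For $\Delta\in P$, Jensen's inequality gives

$$\mathcal R(s;\Delta)\ge\tfrac{K+1}K\,\ell(\langle\Delta,s\rangle-\bar s)\ge\tfrac{K+1}K\,\ell(0),$$

with equality for constant $s$.

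In part 1, $\Delta$ lies in the relative interior of $P$. Hence $\langle\Delta,s\rangle<\bar s$ for nonconstant $s$, and the second inequality is strict.

For part 2, take $\Delta$ uniform on $K+1$ labels. The minimizer $s=0$ permits an ordering that starts with $K$ other labels. Its regret is $\frac1K\sum_{k\le K}\frac k{K+1}=\frac12$. ∎

## Appendix B Analysis of the Two-Negative Surrogate

### B.1 Reduction to the Concave Envelope

Write $x_i=e^{s_i}$, and define the nearest-neighbor losses and a constraint set:

$$\tilde L_i(s)=\sum_{j\in[C]:\,|j-i|=1}\frac{\rho x_j/x_i-\rho^2}{1-\rho^2},\qquad\Omega=\{s:\tilde L_i(s)\le1\text{ for all }i\}.$$

**Lemma 1.** *On $\Omega$, we have $L_i=\tilde L_i$. For every $s$, there is $\hat s\in\Omega$ with $\hat s\ge s$ and*

$$L_i(s)\ge L_i(\hat s)+e^{\hat s_i-s_i}-1\quad\text{for all }i.\tag{5}$$

*Proof.* Consider the points $(t_j,f_j)=(\rho^{-2j},\rho^{-j}x_j)$ for $j\in[C]$, together with $(t_0,f_0)=(0,0)$. Let $\gamma_{ij}$ be the slope between points $i$ and $j$. For distinct $i,j\in[C]$ and $d=|i-j|$, substitution gives

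$$\frac{\rho^dx_j/x_i-\rho^{2d}}{1-\rho^{2d}}=\begin{cases}\frac{t_i}{f_i}\gamma_{ij},&j>i,\\[2pt]1-\frac{t_i}{f_i}\gamma_{ij},&j<i.\end{cases}$$

Also $1-\frac{t_i}{f_i}\gamma_{i0}=0$. Therefore

$$L_i(s)=1+\frac{t_i}{f_i}(b_i-a_i),\qquad a_i=\min_{0\le j<i}\gamma_{ij},\qquad b_i=\max\big(\{0\}\cup\{\gamma_{ij}:j>i\}\big).\tag{6}$$

Join consecutive points, and continue horizontally after $t_C$. Then $\tilde L_i$ is given by Eq.(6) with $a_i,b_i$ replaced by the left and right slopes of this broken line at $t_i$. Thus $s\in\Omega$ exactly when the broken line is concave. In that case it is also nondecreasing, and those two slopes equal $a_i$ and $b_i$. Hence $L_i=\tilde L_i$ on $\Omega$.

For general $s$, let $F$ be the least concave nondecreasing majorant of the points on $[0,\infty)$. It is piecewise linear, its vertices are among the points, and it is constant after its last vertex. Define $\hat s$ by $\rho^{-i}e^{\hat s_i}=F(t_i)$. Then $\hat s\in\Omega$ and $\hat s\ge s$. There are two cases.

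- **Case (a):** $f_i=F(t_i)$. For both $s$ and $\hat s$, the numbers $a_i,b_i$ are the one-sided slopes of $F$ at $t_i$. So Eq.(5) is an equality.
- **Case (b):** $f_i<F(t_i)$. Then $t_i$ is interior to an affine piece of $F$, say of slope $\gamma$, so $L_i(\hat s)=1$. The left endpoint of this piece gives $a_i\le\gamma-(F(t_i)-f_i)/t_i$. The right endpoint gives $b_i\ge\gamma$; if there is none, then $\gamma=0\le b_i$. By Eq.(6), $L_i(s)\ge F(t_i)/f_i=e^{\hat s_i-s_i}$. ∎

### B.2 The Minimizers (Proof of Thm.1)

The set $\Omega$ is closed and convex. Its constraints bound the ratios of neighboring $x_i$, so it is compact up to adding a constant to all scores. By Lem.1,

$$\inf_s\mathcal R(s;\Delta)=\min_{s\in\Omega}\sum_i\Delta_i\tilde L_i(s).$$

Let $s$ be any minimizer in $\Omega$. Slater's condition holds, since $\tilde L_i(0)\le2\rho/(1+\rho)<1$. Hence there are $\lambda_i\ge0$, vanishing unless $\tilde L_i(s)=1$, such that $q=\Delta+\lambda$ satisfies $\sum_iq_i\nabla\tilde L_i(s)=0$. Summing coordinates $j+1,\dots,C$ of this equation gives

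$$q_j\,x_{j+1}/x_j=q_{j+1}\,x_j/x_{j+1}.$$

Since $q\ne0$, it follows that $q_j=c\,x_j^2$ for all $j$, with a common $c>0$.

If $\lambda_j>0$, then $\tilde L_j(s)=1$, which implies $\rho\sum_{|k-j|=1}x_k\ge x_j$. Thus

$$q_j\le4\rho^2\max_kq_k=\varepsilon\max_kq_k.$$

In particular, $\lambda$ vanishes where $q$ is largest, so $\max_kq_k=\Delta_{[1]}$. We conclude that

$$\Delta_j\le q_j\le\max\{\Delta_j,\varepsilon\Delta_{[1]}\}\quad\text{for all }j.$$

Now fix $i,j$ with $\Delta_i>\max\{\Delta_j,\varepsilon\Delta_{[1]}\}$. Then $q_i>q_j$, so every minimizer in $\Omega$ has $s_i>s_j$.

Let $s^{(n)}$ be any minimizing sequence. By Eq.(5), $\hat s^{(n)}$ is also minimizing, and $\hat s_i^{(n)}-s_i^{(n)}\to0$ because $\Delta_i>0$. Since $s_j^{(n)}\le\hat s_j^{(n)}$, compactness gives

$$\liminf_n\big(s_i^{(n)}-s_j^{(n)}\big)\ge\liminf_n\big(\hat s_i^{(n)}-\hat s_j^{(n)}\big)>0.$$

For large $n$, we therefore have $\Delta_{\sigma(r)}=\Delta_{[r]}$ whenever $\Delta_{[r]}>\varepsilon\Delta_{[1]}$, which includes $r=1$. This proves the calibration claim. At every other position, $\Delta_{[r]}-\Delta_{\sigma(r)}\le\varepsilon$. Eq.(2) then bounds the regret by $\frac1K\sum_{k\le K}(k-1)\varepsilon=\varepsilon(K-1)/2$. ∎

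## Appendix C Lower Bounds

### C.1 Subgradients as Markov Chains

Let $L$ be pairwise with $m$ negatives. For $i\in S\subseteq[C]$ and $s\in\mathbb R^S$, define

$$L_i^S(s)=\lim_{T\to\infty}L_i(s,-T),$$

where every label outside $S$ receives score $-T$. The limit exists by monotonicity and nonnegativity. It is convex, translation invariant, and nondecreasing in $s_j$ for $j\ne i$. Its subgradients thus have the form $\sum_jw_{ij}(e_j-e_i)$ with $w_{ij}\ge0$.

Part 2 of the next lemma parallels the coupling formula of Nowak-Vila et al. (2022) for max-margin losses.

**Lemma 2.**

1. *$L_i^S(s)=\max\{L_i^U(s|_U):\ i\in U\subseteq S,\ |U|\le m+1\}$.*
2. *Choose a subgradient of $L_i^S$ at $s$ for each $i\in S$. Let $p$ be any stationary distribution of the continuous-time chain on $S$ with rates $w_{ij}$, extended by zero. Then $(s,-T)$ is a minimizing sequence for $\Delta=p$ as $T\to\infty$.*

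*Proof.* For large $T$, we have $L_i(s,-T)=\max_UL_i(s|_U,-T)$. Here "$\ge$" follows from monotonicity, and "$\le$" holds because each affine function in Def.2 involves at most $m$ other labels. Taking limits proves part 1.

Stationarity says that $\sum_ip_i\sum_jw_{ij}(e_j-e_i)=0$. So $s$ minimizes $\sum_ip_iL_i^S$. Part 2 follows because $L_i(s')\ge L_i^S(s'|_S)$ for every $s'\in\mathbb R^C$. ∎

### C.2 One Negative (Proof of Thm.2)

Suppose that the bias is at most $\beta/K$, where $\beta=1/50$. Put $\kappa=1/(1-5\beta)=10/9$. We work with subsets $S$ of five fixed labels, with $|S|\ge2$. By Lem.2,

$$L_i^S(s)=\max_{j\in S\setminus\{i\}}\phi_{ij}(s_j-s_i)$$

for convex nondecreasing functions $\phi_{ij}$ that do not depend on $S$. Call the arrow $i\to j$ *active* if $j$ attains this maximum. Its rate may be any subgradient of $\phi_{ij}$ at $s_j-s_i$, and active arrows may be mixed by convex combination.

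Lem.2 and the terms $k=1,2$ of Eq.(2) give two tests for every resulting stationary distribution $p$:

- **(T1)** If $j$ has a highest score, then $p_j\ge p_{[1]}-\beta\ge p_{[1]}/\kappa$.
- **(T2)** If $i$ has the highest score and all other scores in $S$ are equal, then $|p_j-p_k|\le\beta$ for $j,k\in S\setminus\{i\}$.

Let $c_{ij}=\phi_{ij}(0)$, and let $r_{ij}$ be the right derivative of $\phi_{ij}$ at $0$.

**Claim 1.** *After naming the labels by $\mathbb Z_5$ and rescaling the loss,*

$$c_{i,i+1}>c_{i,i+2}>c_{i,i+3}>c_{i,i+4},\qquad\kappa^{-2}\le r_{ij}\le\kappa^2.$$

Take $s=0$ on $S$, and choose one active arrow per label, with rate $r_{ij}$. By (T1), every stationary distribution has full support. So the arrows form one cycle through $S$ with positive rates. The active arrows are unique, since changing a single arrow destroys such a cycle.

Name the labels along the cycle on all five. Deleting a label changes only its predecessor's arrow. By induction, the cycle on every $S$ follows the induced cyclic order. Applying this to triples gives the inequalities on $c$.

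The flux $p_ir_{ij}$ is constant along a cycle. By (T1), any two rates on a cycle therefore have ratio at most $\kappa$. Rescale so that $r_{12}=1$. Every arrow $i\to j$ shares the cycle on $\{i,j,j+1\}$ with $j\to j+1$, which shares the five-cycle with $1\to2$. This gives the bounds on $r_{ij}$.

**Claim 2.** *Let $j\notin\{i,i-1\}$ and $h>0$ satisfy $\phi_{ij}(-h)\ge c_{i,i-1}$. Then every subgradient of $\phi_{ij}$ at $-h$ is at least $\kappa^{-3}$, and $\phi_{ji}(h)<\phi_{j,i-1}(h)$.*

Take $S=\{i,j,i-1\}$ with $s_j=-h$ and $s_i=s_{i-1}=0$. The arrow $i\to j$ is active by hypothesis, and $i-1\to i$ is active by Claim 1.

If $j\to i$ were active, some stationary distribution would be supported on $\{i,j\}$, contrary to (T1). This proves the second assertion.

If $i\to j$ is given rate $g$, balance at $i$ gives $p_ig\ge p_{i-1}r_{i-1,i}$. By (T1) and Claim 1, $g\ge\kappa^{-3}$.

**The first bypass.** Let $h$ be the least positive number such that $\phi_{yi}(h)=c_{y,i-1}$ for some pair with $i-y\in\{2,3\}$. It exists by Claim 1, continuity and convexity. By minimality, every pair with $b-a\in\{2,3\}$ satisfies

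$$c_{a,b-1}\ge\phi_{ab}(h)\ge c_{ab}+\kappa^{-2}h.\tag{7}$$

Fix a pair $(y,i)$ attaining $h$, and put $k=i-1$ and $z=i+1$. The labels $y,k,i,z$ are distinct and in cyclic order. Take $S=\{y,k,i,z\}$ with $s_i=h$ and the other scores zero. We identify the active arrows.

- *From $y$.* Both $y\to k$ and $y\to i$ are active. Their rates are $r_{yk}$ and some $r'\ge r_{yi}\ge\kappa^{-2}$.
- *From $k$.* The arrow $k\to i$ is active, with rate at least $\kappa^{-2}$.
- *From $i$.* Convexity, $\kappa^4<2$ and two applications of Eq.(7) give
$$\phi_{iz}(-h)\ge c_{i,i+1}-\kappa^2h>c_{i,i+1}-2\kappa^{-2}h\ge c_{i,i+3}>c_{i,i-1}.$$
So an active arrow leads to $z$ or to $y$. In either case its rate is at least $\kappa^{-3}$ by Claim 2.
- *From $z$.* The previous display lets us apply Claim 2 with $j=z$. Since $i-1=z+3$ and $y\in\{z+1,z+2\}$, Eq.(7) gives
$$\phi_{zi}(h)<\phi_{z,z+3}(h)\le c_{z,z+2}\le c_{zy}.$$
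Also $c_{zk}<c_{zy}$. So $z\to y$ is active, with rate $r_{zy}$.

Two cases remain.

**Case (1): $i\to y$ is active.** Use the cycle $i\to y\to k\to i$, and let $J$ be its stationary flux. All three rates are at least $\kappa^{-3}$, so $1\le3\kappa^3J$. Then $p_z=0$, while

$$p_y=J/r_{yk}\ge\frac1{3\kappa^5}>\beta.$$

This contradicts (T2).

**Case (2): $i\to z$ is active.** Mix the two arrows from $y$ so that each has rate $(1/r_{yk}+1/r')^{-1}$. In the stationary distribution, the arrows $y\to k$, $y\to i$ and $k\to i$ carry a common flux $J$. The arrows $i\to z$ and $z\to y$ carry $2J$. Hence

$$p_k\le\kappa^2J,\qquad p_y\le2\kappa^2J,\qquad p_i\le2\kappa^3J,\qquad2\kappa^{-2}J\le p_z\le2\kappa^2J.$$

Summing gives $1\le7\kappa^3J$. Therefore

$$p_z-p_k\ge\frac{2\kappa^{-2}-\kappa^2}{7\kappa^3}>0.04>\beta,$$

which again contradicts (T2). ∎

### C.3 Dependence on C (Proof of Thm.3)

Write $\mu_i(U)=L_i^U(0)\in[0,M]$, which is nondecreasing in $U$. Color each set $U=\{u_1<\dots<u_{m+1}\}$ by the vector

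$$\big(\lfloor\mu_{u_r}(U)/\eta\rfloor\big)_{r\le m+1}.$$

The number of colors depends only on $m$ and $M/\eta$. By Ramsey's theorem, for sufficiently large $C$ there is a set $S$ of $2m+K$ labels whose $(m+1)$-subsets all have the same color. Let $A$ consist of the first $m$ and last $m$ labels of $S$.

Fix $i\in A$. By Lem.2, $\mu_i(S)=\mu_i(U)$ for some $(m+1)$-set $U\subseteq S$ containing $i$.

Suppose that $i$ is among the first $m$ labels. The elements of $U$ below $i$ already lie in $A$. Replace those above $i$, of which there are at most $m$, by equally many of the last $m$ labels. This gives a set $U'\subseteq A$ in which $i$ has the same rank. The other case is symmetric. Since $U$ and $U'$ have the same color,

$$\mu_i(S)<\mu_i(U')+\eta\le\mu_i(A)+\eta.$$

Apply Lem.2 at $0\in\mathbb R^A$. It yields $\Delta$ supported on $A$ with $\inf_s\mathcal R(s;\Delta)=\sum_i\Delta_i\mu_i(A)$. Let $s$ equal $0$ on $S$ and $-T$ elsewhere. For large $T$, its surrogate regret is below $\eta$.

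This $s$ permits an ordering that starts with the $K$ labels of $S\setminus A$, which have probability zero. On the other hand, the $k$ largest entries of $\Delta$ sum to at least $\min\{1,k/(2m)\}$. Eq.(2) completes the proof. ∎

## Appendix D Bounded Ties (Proof of Thm.4)

**Sparsity.** Each $u_j$, as well as $s(B_1)$, involves at most $2R=\tau K(K+1)+2$ scores. Each affine piece of $L_i$ uses at most $K+1$ of these forms. Also $u_i\le K+v$, so $L_i\ge0$.

**Minimizers.** The map $s\mapsto u$ is triangular with unit diagonal, and hence bijective. Every set $S$ satisfies

$$u(S)\le W_{|S|}+Cv.\tag{8}$$

For $|S|\le K$, this follows from the definition of $v$. For larger $S$, use $u(S)=s(B_1)-u([C]\setminus S)$.

Integrating Eq.(8) over the sets $\{j:\Delta_j\ge t\}$ for $0<t\le\Delta_{[1]}$ gives $\langle\Delta,u\rangle\le V+Cv$, where $V=\sum_kw_k\Delta_{[k]}$. Thus

$$\mathcal R(s;\Delta)\ge K-V+v.$$

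The value $K-V$ is attained by assigning the weights $w_k$ to the coordinates of $u$ in the order of $\Delta$. So minimizing sequences have $v\to0$ and are bounded. Every cluster point is a minimizer. It has $v=0$, and $u(S)=W_{|S|}$ for each *level set* $S=\{j:\Delta_j\ge t\}$ with $t>0$.

**Decoding.** At a minimizer, telescoping gives $s(B_b)=u(B_b\cup\dots\cup B_N)\in[0,W]$. Hence

$$u_j\le s_j<u_j+1/\tau.$$

Let $S$ be a level set of size $n\le K$, and take $j\in S$ and $l\notin S$. Applying Eq.(8) to $S\setminus\{j\}$ and $S\cup\{l\}$ gives $u_j\ge w_n$ and $u_l\le w_n-1$. So $s_j>s_l$. This settles the top $K$ positions if some level set has size exactly $K$, or if none is larger than $K$.

Otherwise, let $S$ be the smallest level set with more than $K$ elements. Then $|S|\le K-1+\tau$. Since $u\ge0$ and $u(S)=W\ge u([C])$, the vector $u$ vanishes outside $S$. Its $K-1$ largest entries sum to at most $W-1$, so its $K$-th largest entry is at least $1/\tau$. Thus at least $K$ labels of $S$ have scores at least $1/\tau$, while every label outside $S$ has a score below $1/\tau$. The top $K$ positions are again optimal.

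All these score comparisons are strict, so they persist near each minimizer. The regret is therefore eventually zero along every minimizing sequence. ∎
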